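# MINIMAX OPTIMALITY OF UNCERTAINTY SAMPLING FOR GAUSSIAN MIXTURES WITH UNKNOWN COVARIANCE, IN MODERATE AND IN LARGE POOLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Precise analyses of uncertainty sampling show how a given procedure performs, but not whether another choice of labels would do better. We study this question for a balanced mixture of $\mathcal N(\pm\mu,\Sigma)$ in dimension $p\to\infty$. The signal-to-noise ratio $u$ is known, $\mu$ and $\Sigma$ are otherwise arbitrary, and the pool holds $\beta p$ points for a fixed $\beta>1$. We bound the minimax number of labels needed for a given error, over all adaptive strategies, from both sides by scalar optimal stopping problems. If $\beta\le1+4(1+u)^2/u^3$, the bounds coincide, and uncertainty sampling with least-squares refits attains them in the limit of small batches. If $\beta$ or $u$ is sufficiently large, uncertainty sampling attains the lower bound with a Bayesian refit, which is not known to be efficient. In both regimes it strictly beats every passive semi-supervised method, whenever it needs a number of labels proportional to $p$. For intermediate parameters the exact value is left open.

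**Index Terms:** Active learning, uncertainty sampling, minimax optimality, unknown covariance, optimal stopping

## 1. INTRODUCTION

When labels are costly, a common remedy is uncertainty sampling [1], which requests the labels that the current classifier is least sure about. It can help greatly [2], but it can also lose to random sampling [3]. Mai, Avestimehr, Ortega and Soltanolkotabi [4] gave its asymptotic error for empirical risk minimization on Gaussian mixtures with general covariance. They found that success depends on the loss and on the initial sample. Their optimized one-step scheme improves on passive learning only with more than $(1+1/u)p$ labels. One would like to know which of these limitations belong to the problem, and how much any active learner can gain.

Other precise results concern specified families of procedures, such as two-stage selection [5, 6] and margin-based online schedules [7]. General minimax theory [8] covers all strategies but does not give exact constants. For the perceptron, Cui, Saglietti and Zdeborová [9] derived bounds on all selections by the non-rigorous replica method, and proposed uncertainty sampling by message passing. Lelarge and Miolane [10] found the Bayes risk for mixtures with randomly chosen labels and known isotropic covariance. For unknown covariance, Davis, Díaz and Wang [11] based clustering on the projection onto the column space of the data, and conjectured a computational barrier.

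We treat arbitrary adaptive queries and unknown covariance together. There are two main obstacles. The covariance has order $p^2$ parameters, and the linear group is not amenable, so invariance alone gives no minimax bound. Moreover, each query may depend on the whole pool, which defeats leave-one-out arguments. We remove the first obstacle with an explicit prior. For the second, we use an integration by parts over subspaces that holds for every query rule. The posterior scores then evolve as diffusions, and a query amounts to stopping one of them.

Section 3 gives bounds for all pool sizes and exact optimality for moderate and for large pools. Section 4 draws consequences, and Section 6 contains the proofs.

## 2. PROBLEM SETUP

The pool consists of $N$ independent samples from
$$y_i\sim\mathrm{Unif}\{-1,1\},\qquad x_i\mid y_i\sim\mathcal N(y_i\mu,\Sigma),$$
where $(\mu,\Sigma)$ belongs to $\Theta_u=\{\Sigma\succ0,\ \mu^{\mathsf T}\Sigma^{-1}\mu=u\}$. Let $X\in\mathbb R^{N\times p}$ have rows $x_i^{\mathsf T}$, and let $P$ be the orthogonal projection onto its column space. We write $Q$ for the Gaussian tail function.

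**Assumption 1** (High-dimensional asymptotics). *The ratio $u>0$ is fixed and known, and $N/p\to\beta\in(1,\infty)$.*

A *strategy* sees $X$, queries labels one at a time, and returns a classifier. It may use randomness and unlimited computation, and the classifier need not be linear. The *label complexity* $\alpha^*(T)$ is the infimum of all $\alpha$ for which some strategy with at most $\alpha p$ queries satisfies
$$\limsup_{p\to\infty}\ \sup_{(\mu,\Sigma)\in\Theta_u}\mathbb P(\text{a fresh sample is misclassified})\le Q(\sqrt T).$$

The supremum includes badly conditioned covariances, and our lower bound uses them. A strategy that is equivariant under invertible linear maps has constant risk on $\Theta_u$, so for it the bound holds at every $(\mu,\Sigma)$. This covers the algorithm of [4] on a stream of at most $N$ points.

We use the constants
$$\gamma=\frac1\beta,\quad r=\frac{u+\gamma}{1+u},\quad\kappa=\frac ur,\quad\theta=\frac{(\beta-1)u^2}{\beta u+1},\quad\omega=\frac{(1+u)^2}{\beta u+1}.$$
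They satisfy
$$\theta=\kappa(r-\gamma)=\kappa^2r(1-r),\qquad\omega=\frac{\gamma(1-\gamma)}{r(1-r)}=\frac{(1+u)\gamma}{r}.\tag{1}$$
Least squares on the fully labelled pool has limiting error $Q(\sqrt\theta)$ [4], so we consider targets $T\in(0,\theta)$. Define
$$c(t)=\Big(1+t+\frac{\omega t}{\theta-t}\Big)^{-1}=\frac{\theta-t}{(u-t)(t+\theta/u)},\qquad0\le t\le\theta,\tag{2}$$
and $c(t)=0$ for $t>\theta$. This function decreases from $1$ to $0$. It will be the mean posterior variance of the pool labels when the best classifier has error $Q(\sqrt t)$.

> **Algorithm 1** Uncertainty sampling with target $T$ and batch parameter $\eta\in(0,1)$
>
> Start with $h=0\in\mathbb R^N$ and $t=0$. In the Bayesian version, first refit once. While $t<T$:
>
> 1. Query unlabelled points in increasing order of $|h_i|$, breaking ties at random, until
> $$M:=\frac1N\sum_{i\text{ unlabelled}}\operatorname{sech}^2h_i\le(1-\eta)c(t).$$
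> 2. Refit, using the same version in every round.
>
>    *Least squares.* Let $m_i=y_i$ for labelled points and $m_i=\tanh h_i$ otherwise. Put $z=m-Mh$, $a=1-M(1+t)$ and $w=\operatorname{argmin}|Xw-z|^2$. Update, in this order,
> $$t\leftarrow\frac{\theta a}{a+\omega M},\qquad h\leftarrow\frac{t\,(Xw-\gamma z)}{a(r-\gamma)}.$$
>
>    *Bayesian.* Query $O(\sqrt N)$ random labels. Let $m$ be the mean of the law proportional to $e^{\kappa y^{\mathsf T}Py/2}$ on the sign vectors that agree with the known labels. Put
> $$t=c^{-1}(1-|m|^2/N),\quad h=\kappa Pm-(u-t)m,\quad w=\operatorname{argmin}|Xw-m|^2.$$
>
> Output $x\mapsto\operatorname{sign}(w^{\mathsf T}x)$.

The Bayesian version uses vanishing perturbations of $P$ and $\kappa$, specified in Section 6.6.

## 3. MAIN RESULTS

### 3.1. A Scalar Stopping Problem

Let $y$ be a uniform sign, $B$ an independent Brownian motion, and $h_t=ty+B_t$. This process represents the score of one point as the classifier improves. Stopping it represents a label request. For a positive continuous function $f$, set
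$$L_f(T)=\inf\Big\{\mathbb P(\tau\le T):\ \mathbb E\big[\operatorname{sech}^2(h_t)\mathbb 1_{\tau>t}\big]\le f(t)\ \text{ for all }t\in[0,T]\Big\},\tag{3}$$
where $\tau$ ranges over randomized stopping times of $h$.

Section 6.1 shows how to compute this value. On a fine time grid, stop the paths with the smallest $|h_t|$, and only as many as the constraint requires. We use (3) with $f=c$ and with
$$c^+(t)=\sup_{s\ge t}e^{s-t}c(s).$$
This envelope allows for the possibility that a few labels cause a sudden gain in accuracy.

### 3.2. Precise Label Complexity

**Theorem 1** (Bounds for every pool size). *Under Assumption 1, for every $T\in(0,\theta)$,*
$$\beta L_{c^+}(T)\le\alpha^*(T)\le\beta L_c(T).$$
*For every $(\mu,\Sigma)\in\Theta_u$, the least-squares version of Algorithm 1 reaches error at most $Q(\sqrt T)+o_P(1)$. It uses at most $(L_c(T)+\eta+o_P(1))N$ labels and at most $1+\omega T/(\eta(\theta-T))$ fits.*

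**Theorem 2** (Exact optimality). *Let Assumption 1 hold.*

*(i) If $\beta\le1+4(1+u)^2/u^3$, then $c^+=c$ and*
$$\alpha^*(T)=\beta L_c(T)\quad\text{for all }T\in(0,\theta).$$
*The least-squares version attains this value as $\eta\to0$.*

*(ii) There are finite thresholds $\beta_1(u)$ and $u_1(\beta)$ such that, if $\beta\ge\beta_1(u)$ or $u\ge u_1(\beta)$, then*
$$\alpha^*(T)=\beta L_{c^+}(T)\quad\text{for all }T\in(0,\theta).$$
*The Bayesian version attains this value as $\eta\to0$.*

Part (i) covers pools of up to $17p$ points when $u=1$, and up to $5.5p$ points when $u=2$. In this range, no other query criterion, loss or classifier saves a positive fraction of the labels, whatever its computational cost.

## 4. CONSEQUENCES

### 4.1. Comparison with Passive Learning

Call a strategy *passive* if its labelled set is independent of the data. It may still use all the unlabelled points. Let $\alpha_{\rm ps}(T)$ be the label complexity within this class, and put $M_0(t)=\mathbb E\operatorname{sech}^2h_t$.

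**Corollary 1** (Strict gain). *In either case of Theorem 2, if $\alpha^*(T)>0$, then*
$$\alpha^*(T)<\beta\Big(1-\frac{c^+(T)}{M_0(T)}\Big)\le\alpha_{\rm ps}(T).$$
*In case (i), $\alpha^*(T)>0$ for every $T\in(0,\theta)$.*

In these regimes, therefore, no minimum budget is needed before active learning pays off.

### 4.2. Initial Sample and Choice of Loss

The least-squares version starts from about $\eta N$ random labels, an arbitrarily small multiple of $p$. This is compatible with [4], whose algorithm discards the points it does not query.

Our result also supports the proposal in [4] to adapt the targets of the square loss. In case (i), the targets $m_i-Mh_i$ suffice for minimax optimality. They depend on the current score of each point.

**Corollary 2** (Large pools). *Fix $u$ and $T\in(0,u)$. For all large $\beta$ we have $\alpha^*(T)=0$, while*
$$\beta L_c(T)\sim\frac{\sqrt2}{3}\Big(1+\frac1u\Big)^3\beta^{-1/2}\qquad(\beta\to\infty).$$

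With a large pool, an efficient method thus reaches any fixed error above the Bayes error using far fewer than $p$ labels. The gap to zero is consistent with the barrier conjectured in [11]. We prove no computational lower bound.

## 5. CONCLUSION

For Gaussian mixtures with known $u$ and arbitrary unknown covariance, uncertainty sampling with a suitable refit is minimax in moderate and in large pools. Its label cost is the value of a scalar stopping problem. Between the two regimes we have only the bounds of Theorem 1. We expect the optimal error to jump as a function of the budget in part of that range, and locating such jumps remains open.

## 6. PROOFS

Throughout, $g$ denotes a standard Gaussian variable or vector, and $C$ a constant independent of $N$.

### 6.1. The Stopping Problem

The process $h$ is a diffusion with drift $\tanh h$, and $\tanh h_t=\mathbb E[y\mid h_s,\,s\le t]$. Write $\mathcal K_s$ for its transition kernel and $M(\rho)=\int\operatorname{sech}^2d\rho$. Itô's formula gives $\frac{d}{ds}M(\rho\mathcal K_s)=-\int\operatorname{sech}^4d(\rho\mathcal K_s)$. Hence
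$$e^{-s}M(\rho)\le M(\rho\mathcal K_s)\le M(\rho),\tag{4}$$
and the first inequality is strict when $s>0$ and $\rho\ne0$.

Stopping at time zero with an extra probability $\eta$ multiplies the constrained quantity in (3) by $1-\eta$ and costs at most $\eta$. With the second inequality in (4), this shows that $L_f(T)$ is continuous in $T$ and in $f$ for the uniform norm.

Given times $s_0<\dots<s_k$ and positive levels $f_j$, define the *greedy rule* as follows. At time $s_j$ it removes the surviving mass with the smallest $|h|$ until $M\le f_j$. The comparison below uses the tail order familiar from free boundary problems [12].

**Lemma 1.** *If $\mathbb E[\operatorname{sech}^2(h_{s_j})\mathbb 1_{\tau>s_j}]\le f_j$ for all $j\le k$, then the greedy rule removes mass at most $\mathbb P(\tau\le s_k)$.*

*Proof.* Write $\rho\succeq\rho'$ if $\rho(|h|\ge x)\ge\rho'(|h|\ge x)$ for all $x\ge0$. The kernel $\mathcal K_s$ preserves this order, since two copies of the Markov process $|h|$ can be merged when they meet. We show inductively that the greedy survivors dominate those of $\tau$.

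At time $s_j$, let $\rho$ be the greedy measure before removal, and let $\rho'\preceq\rho$ describe the survivors of $\tau$. Let $q\ge q'$ be their decreasing quantile functions for $|h|$. If nothing is removed, there is nothing to prove. Otherwise greedy keeps a mass $b$ with $\int_0^b\operatorname{sech}^2q=f_j$. If $\rho'$ had mass greater than $b$, then
$$M(\rho')>\int_0^b\operatorname{sech}^2q'\ge f_j,$$
which is excluded. So the order survives the removal. ∎

On a fine grid containing $0$, the greedy rule with levels $f(s_j)$ violates (3) by at most the oscillation of $f$ between grid points. Its cost therefore tends to $L_f(T)$.

### 6.2. Reduction to a Random Subspace

Call a sequence of laws of $(y,P)$ *regular with centre $r_N\to r$* if the following hold:

- The vector $y$ is uniform on $\{\pm1\}^N$.
- Given $y$, the law of $P$ is invariant under orthogonal maps fixing $y$.
- The variable $\hat r=|Py|^2/N$ is independent of $y$, and $\sqrt N(\hat r-r_N)$ converges in total variation to a nondegenerate centred normal law.

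The law of $P$ given $(y,\hat r)$ is the same in all such models. Regular laws with the same centre are therefore mutually contiguous. Moreover,
$$Py=\hat ry+\sqrt{N\hat r(1-\hat r)}\,e,\tag{5}$$
with $e$ a uniform unit vector orthogonal to $y$. Given $(y,Py)$, the restriction of $P$ to $\{y,Py\}^\perp$ is a Haar projection of rank $p-1$.

The mixture model is regular. Indeed, by the law of Hotelling's statistic [13], $\hat r/(1-\hat r)$ is a ratio $\chi_p^2(Nu)/\chi_{N-p}^2$ of independent variables, each asymptotically normal in total variation.

In the *Gibbs model*, $P$ given $y$ has density proportional to $e^{\kappa_Ny^{\mathsf T}Py/2}$ relative to Haar measure. Then $\hat r$ has density proportional to $x^{p/2-1}(1-x)^{(N-p)/2-1}e^{\kappa_NNx/2}$. By Laplace's method, this model is regular with centre $r_N$ when
$$\kappa_N=\frac{r_N-p/N}{r_N(1-r_N)}\to\kappa.\tag{6}$$

Finally, let $U$ be an orthonormal basis of the range of $P$, let $Z$ have independent $\mathcal N(0,1/N)$ entries, and put $\varepsilon=1/\log N$. The *blur* $\tilde P$ is the projection onto the range of $U+\varepsilon Z$. It satisfies $\|\tilde P-P\|=O_P(\varepsilon)$.

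**Lemma 2.** *Blurring preserves regularity. The centre becomes $a_Nr_N+b_N(1-r_N)$, where $a_N\to1$ and $b_N\to0$ depend only on $(N,p)$.*

*Proof.* Let $\Pi$ be the $2\times2$ compression of $\tilde P$ to the unit vectors along $Py$ and $(I-P)y$. By symmetry it is independent of $(y,\hat r)$, and
$$|\tilde Py|^2/N=\hat r\Pi_{11}+2\sqrt{\hat r(1-\hat r)}\,\Pi_{12}+(1-\hat r)\Pi_{22}.$$
The map $Z\mapsto\Pi$ is $O(\varepsilon)$-Lipschitz on $\{\|Z\|\le3\}$, and $\Pi_{12}$ has a symmetric law. Gaussian concentration gives $\Pi=\operatorname{diag}(a_N,b_N)+o_P(N^{-1/2})$. Given $\Pi$, the map between the two centred and rescaled statistics thus tends to the identity in $C^1$ on compact sets, in probability. This preserves convergence in total variation. ∎

We now construct the prior. The reduction by the triangular group follows [14], and the density of $d$ below is of the type used by Kiefer and Schwartz [15].

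**Lemma 3.** *There are priors on $\Theta_u$ under which $(y,X)$ is contiguous to $(y,UD)$. Here $(y,P)$ has its law in the mixture model, $U$ is a uniform orthonormal basis of the range of $P$, and $D$ is an independent matrix.*

*Proof.* Triangular matrices below are upper triangular with positive diagonal. Draw $d\in\mathbb R^p$ with density proportional to $(1+|d|^2)^{-N/2}$, which is integrable because $N>p$. Let $\Lambda$ be triangular with $\Lambda(I+dd^{\mathsf T})\Lambda^{\mathsf T}=I$. The density of $d$ is then proportional to $(\det\Lambda)^N$. With $G$ a standard Gaussian matrix, set
$$\vartheta=\frac{\Lambda d}{|\Lambda d|},\qquad v=\frac{\sqrt u\,y+g}{\sqrt{1+u}},\qquad W=v\vartheta^{\mathsf T}+G(I-\vartheta\vartheta^{\mathsf T}).$$
For any independent triangular $D$, the matrix $X=WD$ follows the mixture model with a random parameter in $\Theta_u$.

Write $W=US$ by Gram–Schmidt. The triangular group is solvable, hence amenable. By Reiter's condition [16], for any compact set we can choose the law of $D$ so that $SD$ and $D$ are arbitrarily close in total variation, uniformly for $S$ in that set. We can thus make $(y,X)$ and $(y,UD)$ differ by $o(1)$ in total variation. It remains to show that, up to contiguity, $U$ is a uniform basis.

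Suppose first that $v$ is standard Gaussian. Then $W$ is standard Gaussian and independent of $d$. So $U$ is Haar and independent of $S$, whose density is proportional to $\prod_jS_{jj}^{N-j}e^{-\|S\|_F^2/2}$ [13]. The substitution $S'=S\Lambda$ has Jacobian $\prod_j\Lambda_{jj}^j$, and $\|S\|_F^2=\|S'\|_F^2+|S'd|^2$. The powers of $\det\Lambda$ cancel, so $(S',d)$ has density proportional to
$$\prod_j(S'_{jj})^{N-j}\,e^{-\|S'\|_F^2/2-|S'd|^2/2}.$$
Hence $S\Lambda d$ is standard Gaussian. The vector $v/|v|=US\vartheta/|S\vartheta|$ is therefore $U$ times an independent uniform unit vector. Given $v/|v|$, the law of $U$ is then invariant under right multiplication by orthogonal matrices.

This conditional statement persists if $(y,v/|v|)$ has its actual law and $|v|$ is an independent $\chi_N$ variable. In that modified model, $U$ is a uniform basis given $(y,P)$.

In the actual model, $|v|$ given $(y,v/|v|)$ has density proportional to $x^{N-1}e^{-(1+u)x^2/2+bx}$ for some $b$. This density is strongly log-concave and $|v|-\sqrt N$ is tight. The conditional law is thus within $o_P(1)$ of $\mathcal N(\sqrt N+O_P(1),1/(2+u))$ in total variation. Since $\chi_N$ is within $o(1)$ of $\mathcal N(\sqrt N,1/2)$, the actual and modified models are mutually contiguous. So are their $(y,P)$-marginals, and the lemma follows. ∎

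### 6.3. The Posterior After Adaptive Queries

Consider any query procedure that sees only $\tilde P$, the answers and independent randomness. After it, reveal $\ell$ further labels at independent uniform indices, with $\ell$ uniform on $\{0,\dots,\lfloor\sqrt N\rfloor\}$. Call the resulting partial labelling the *transcript*. A quantity is *observable* if it is a function of $P$, $\tilde P$, the randomness and the transcript.

Let $\langle\cdot\rangle$ be the mean under the law proportional to $e^{\kappa_Ny^{\mathsf T}Py/2}$ on sign vectors that agree with the transcript. Write $\langle\cdot\,;\cdot\rangle$ for its covariance. Put
$$m=\langle y\rangle,\quad t=c^{-1}(1-|m|^2/N),\quad V=\theta-t,$$
$$\zeta=\kappa(P-\gamma I)y,\qquad h=\langle\zeta\rangle-Vm=\kappa Pm-(u-t)m.$$

**Proposition 1.** *For a regular law, with $\kappa_N$ as in (6), the following hold.*

*(a) $b^{\mathsf T}(y-m)=o_P(N)$ for every observable $b$ with $|b|=O(\sqrt N)$.*

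*(b) $m^{\mathsf T}Pm/N=(u+\gamma)t/(\theta+ut)+o_P(1)$.*

*(c) For every observable set $A$, fixed $\lambda\in\mathbb R$ and fixed function $\chi$ on $\{\pm1\}$,*
$$\sum_{i\in A}\chi(y_i)e^{\mathrm i\lambda\zeta_i}=e^{-\lambda^2V/2}\sum_{i\in A}\big\langle\chi(y_i)e^{\mathrm i\lambda(h_i+Vy_i)}\big\rangle+o_P(N).$$

*(d) $\sum_{i\text{ unlabelled}}|m_i-\tanh h_i|=o_P(N)$.*

We use Stein's method for local fields, as in [17]. Adaptivity is controlled by a maximal inequality, in the spirit of [18].

*Proof.* By contiguity we may work in the Gibbs model, where $\langle\cdot\rangle$ is the exact posterior. Write $y^*$ for the true labels, $y$ for a posterior sample, and $\xi=Py$, $\xi^*=Py^*$. A bar denotes posterior centring. We write $\kappa$ for $\kappa_N$, which changes the final identities by $o(1)$.

Let $\Gamma$ be the posterior covariance of $y$, and put $\Delta=\|\Gamma\|/N$ and $\sigma=\operatorname{tr}(P\Gamma)/N$. We use the pinning lemma [19]. For any law on $\{\pm1\}^N$, revealing a number of random coordinates uniform on $\{0,\dots,n-1\}$ gives $\mathbb E\|\Gamma\|_F^2\le CN^2/n$. Hence $\mathbb E\Delta^2\le CN^{-1/2}$, and (a) follows from Chebyshev's inequality.

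Jointly with the observations, $y$ has the same law as $y^*$. By (5), each $\xi_i$ has bounded moments of every order, and $|\xi|^2/N\to r$. Together with the bound on $\Delta$, this gives
$$\mathbb E\big\langle(\bar\xi^{\mathsf T}\xi/N-\sigma)^2\big\rangle\to0.\tag{7}$$
Call a quantity indexed by $(i,l)$ *negligible* if its expected modulus, averaged over $(i,l)$, tends to zero. The description following (5) shows that $P_{ii}-\gamma$ is negligible. So is $P_{il}$, because $\|P\|_F^2=p$.

*Step 1: a divergence.* Let $f=f(y_i,y_l,\xi_i,\xi_l)$ be real and bounded, with two bounded derivatives, and let $f'$ be its derivative in $\xi_i$. Define
$$\mathcal E=(\gamma+\kappa\sigma)\langle f;y_i\rangle-(1+\kappa\sigma)\langle f;\xi_i\rangle+(1-\gamma)\sigma\langle f'\rangle,\qquad F=\langle f;\xi\rangle\in\mathbb R^N.$$
Then $|F|^2\le CN\Delta$. We shall show that $\mathcal E$ is negligible.

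Take the basis $U$ in the blur to be uniform. Let $\partial_{ij}$ be the derivative along the rotation of $U$ generated by $\Omega_{ij}=e_ie_j^{\mathsf T}-e_je_i^{\mathsf T}$, with the transcript held fixed. From $\partial_{ij}P=\Omega_{ij}P-P\Omega_{ij}$ we obtain
$$\partial_{ij}(y^{\mathsf T}Py/2)=y_i\xi_j-y_j\xi_i,\qquad\partial_{ij}\xi=\xi_je_i-\xi_ie_j-y_jPe_i+y_iPe_j.\tag{8}$$
Differentiate in turn $\xi_j$, $f$ and the posterior weight in $F_j$. Using $P\bar\xi=\bar\xi$ and $\bar\xi^{\mathsf T}y=\bar\xi^{\mathsf T}\xi$,
$$\begin{aligned}\sum_j\partial_{ij}F_j={}&\langle f;py_i-N\xi_i\rangle+\Big\langle\nabla_\xi f^{\mathsf T}\big[(\bar\xi^{\mathsf T}\xi)(I-P)e_i+(y_i-\xi_i)\bar\xi\big]\Big\rangle\\&+\kappa\big\langle\bar f\,(y_i-\xi_i)\,\bar\xi^{\mathsf T}\xi\big\rangle-\kappa F^{\mathsf T}\langle y_i\xi-\xi_iy\rangle.\end{aligned}$$
By (7), the moment bounds and Hölder's inequality, $N^{-1}\sum_j\partial_{ij}F_j-\mathcal E$ is negligible.

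*Step 2: integration by parts.* Condition on $y^*$, on $\tilde X=U+\varepsilon Z$ and on the randomness. This fixes the transcript. The conditional density of $U$ relative to Haar measure is proportional to
$$\exp\big(\kappa|U^{\mathsf T}y^*|^2/2-N\|\tilde X-U\|_F^2/(2\varepsilon^2)\big).$$
With $\psi=\tanh\mathcal E$, invariance of Haar measure gives
$$\frac1N\mathbb E\sum_j\partial_{ij}(\psi F_j)=-\mathbb E\sum_j\psi F_j\Big[\frac\kappa N(y_i^*\xi_j^*-y_j^*\xi_i^*)+\frac1\varepsilon\operatorname{tr}(Z^{\mathsf T}\Omega_{ij}U)\Big].\tag{9}$$
The first term on the right is at most $C\,\mathbb E[\sqrt\Delta(1+|\xi_i^*|)]\to0$ in modulus.

For the second term, fix $l$ and let $\mathbf F$ be the matrix whose $i$th row is $\psi F^{\mathsf T}$. The average of this term over $i$ is
$$-(\varepsilon N)^{-1}\,\mathbb E\operatorname{tr}\big(Z^{\mathsf T}(\mathbf F-\mathbf F^{\mathsf T})U\big).$$
The matrix $\mathbf F$ depends only on $U$ and the transcript, which has at most $3^N$ values. Given $U$, each fixed value yields a centred Gaussian trace with variance at most $4\|\mathbf F\|_F^2/N$. The largest square of $3^N$ standard Gaussians has mean at most $CN$, whatever their dependence. By Cauchy–Schwarz, the average has modulus at most
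$$C(\varepsilon N)^{-1}(\mathbb E\|\mathbf F\|_F^2)^{1/2}\le C\varepsilon^{-1}(\mathbb E\Delta)^{1/2}\to0.$$

On the left of (9), note that $\mathcal E$ is a polynomial in posterior means of functions of $y_i,y_l,\xi_i,\xi_l$ and of normalized inner products of samples of $\xi$. By (8), the vector $(\partial_{ij}\mathcal E)_j$ has norm at most $\sqrt N$ times a variable with bounded moments. So $N^{-1}\sum_jF_j\partial_{ij}\psi$ is negligible. By Step 1, the average of $\mathbb E[\mathcal E\tanh\mathcal E]$ tends to zero. Hence $\mathcal E$ is negligible.

*Step 3: the value of $V$.* Take $f=y_i$ and average over $i$. This gives $(1+\kappa\sigma)\sigma=(\gamma+\kappa\sigma)c(t)+o_P(1)$. With $V'=\kappa^2(1-\gamma)\sigma/(1+\kappa\sigma)$, it reads
$$c(t)=\Psi(V')+o_P(1),\qquad\Psi(x)=\frac{x}{(\kappa\gamma+x)(\kappa(1-\gamma)-x)}.$$
The function $\Psi$ is strictly increasing on $[0,\kappa(1-\gamma))$, and $\Psi(\theta-t)=c(t)$ by (1) and (2). Thus $V'=V+o_P(1)$ and $\kappa\sigma=(u-t)c(t)+o_P(1)$. Substituting into $m^{\mathsf T}Pm/N=r-\sigma+o_P(1)$ proves (b).

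*Step 4: Gaussian fields.* Put $s_i=\zeta_i-h_i-Vy_i$. Multiplying $\mathcal E$ by $-\kappa/(1+\kappa\sigma)$ shows that $\langle s_if\rangle-V\langle\partial f/\partial\zeta_i\rangle$ is negligible.

Let $\chi$ be the indicator of a fixed value of $(y_i,y_l)$, and apply this to the real and imaginary parts of $\chi e^{\mathrm i\lambda\zeta_i+\mathrm i\lambda'\zeta_l}$. For $\Phi=\langle\chi e^{\mathrm i\lambda s_i+\mathrm i\lambda's_l}\rangle$, we find that $\partial_\lambda\Phi+\lambda V\Phi$ is negligible. Its expected modulus is bounded for $\lambda$ in compact sets, so we may integrate in $\lambda$. Doing the same in $\lambda'$ shows that
$$\Phi-e^{-(\lambda^2+\lambda'^2)V/2}\langle\chi\rangle\quad\text{is negligible.}\tag{10}$$
Since $\Gamma_{il}$ is negligible, so are the posterior covariances of the terms on the left of (c). Their means are given by (10), and Chebyshev's inequality proves (c).

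For unlabelled $i$, conditioning on the other signs gives $m_i=\langle\tanh(\kappa\xi_i-\kappa P_{ii}y_i)\rangle$. Approximate $\tanh$ on large intervals by bounded trigonometric polynomials and use (10). Up to a negligible error,
$$m_i=\sum_{s=\pm1}\frac{1+sm_i}{2}\,\mathbb E_g\tanh(h_i+Vs+\sqrt Vg).$$
The right side is affine in $m_i$, with slope in $[0,\tanh\theta]$. Its fixed point is $\tanh h_i$, because $\tanh h_t$ is a martingale. This proves (d). ∎

We apply the proposition at finitely many checkpoints $k=0,\dots,K$. Everything observable at one checkpoint will be observable at the next, and the projections used will differ by $o_P(1)$ in norm. For a set $A$, put $\rho_k^A=N^{-1}\sum_{i\in A}\delta_{h_i^k}$. These measures have bounded second moments. We may therefore pass to a subsequence along which they, their versions marked by the posterior law of $y_i$, and the $t_k$ converge jointly in law.

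**Lemma 4.** *In any such limit, almost surely:*

1. *$t_k\le t_{k+1}$.*
2. *If $A$ is observable and unlabelled at checkpoint $k$, then $\rho_{k+1}^A=\rho_k^A\mathcal K_{t_{k+1}-t_k}$.*
3. *If $A$ is independent of the data, then $\rho_k^A$ is a multiple of the law of $h_{t_k}$.*
4. *If $A$ is the whole unlabelled set at checkpoint $k$, then $M(\rho_k^A)=c(t_k)$.*

*Proof.* By (a), both $|m^k|^2$ and $(m^k)^{\mathsf T}m^{k+1}$ equal $(m^k)^{\mathsf T}y+o_P(N)$. Cauchy–Schwarz gives claim 1.

The left side of (c) is the same at both checkpoints, up to $o_P(N)$. Equate the right sides for rational $\lambda$ and divide by the Gaussian factors. The marked measure at $k+1$ is then the image of the one at $k$ under $(y,h)\mapsto(y,h+sy+\sqrt sg)$, where $s=t_{k+1}-t_k$. By (d), the mark at $k$ has conditional mean $\tanh h$, which gives claim 2.

For claim 3, (1) and (5) show that the empirical law of $(y_i,\zeta_i)$ on $A$ is asymptotically that of $(y,h_\theta)$. Divide by the Gaussian factor in (c) as before. Claim 4 follows from (d) and the definition of $t_k$. ∎

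### 6.4. The Lower Bound in Theorem 1

Let $\alpha<\beta L_{c^+}(T)$. By continuity, choose $T'<T$, $\beta'>\beta$ and an integer $K$ such that
$$\alpha/\beta'<L_{c^++e^u/K}(T'),\tag{11}$$
where from now on all constants and $c$ are computed with $\beta'$. Enlarge the pool to size $\beta'p$ by adding a set $A^\circ$ of test points, which the strategy does not use in training. Take the prior of Lemma 3 for the enlarged pool.

It suffices to show that the classifier errs on at least a fraction $Q(\sqrt{T'})-o_P(1)$ of $A^\circ$. This statement passes through contiguity. By Lemmas 2 and 3, we may assume that the data are generated from $\tilde P$ and independent randomness, where $(y,P)$ follows a Gibbs model with a suitably shifted centre.

Place checkpoints after $\lfloor k\alpha p/K\rfloor$ queries, for $k=0,\dots,K$. At each one, reveal the random labels of Section 6.3, which the strategy ignores. In a subsequential limit, let $\rho_k$ be the score measure of the unlabelled points. Put $t_{-1}=0$ and $\rho_{-1}=\delta_0$. Lemma 4 gives
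$$\rho_k\le\rho_{k-1}\mathcal K_{t_k-t_{k-1}},\qquad M(\rho_k)=c(t_k).$$
Each step loses mass at most $1/K$, and the total loss is at most $\alpha/\beta'$.

Fix a realization of this limit. Define a stopping rule that continues at time $t_k$ with probability $d\rho_k/d(\rho_{k-1}\mathcal K_{t_k-t_{k-1}})$, evaluated at $h_{t_k}$. For $t_{k-1}\le t<t_k$, inequality (4) yields
$$M(\rho_{k-1}\mathcal K_{t-t_{k-1}})\le e^{t_k-t}\big(c(t_k)+1/K\big)\le c^+(t)+e^u/K.$$
The constraint also holds at $t_K$. If $t_K\ge T'$, this rule contradicts (11). Hence $t_K<T'$ almost surely.

The predictions $\hat y_i$ on $A^\circ$ are observable. By Proposition 1(a),
$$\sum_{i\in A^\circ}\hat y_iy_i\le\sum_{i\in A^\circ}|m_i^K|+o_P(N).$$
By Proposition 1(d) and claim 3 of Lemma 4, the right side divided by $|A^\circ|$ tends to $\mathbb E|\tanh h_t|=1-2Q(\sqrt t)$ at $t=t_K$. The error fraction is thus at least $Q(\sqrt{T'})$ in every subsequential limit. ∎

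### 6.5. The Upper Bound in Theorem 1

We first convert correlation on the pool into test error.

**Lemma 5.** *Let $z$ be a function of $(y,P)$ and independent randomness, with $y^{\mathsf T}Pz>0$ with probability tending to one. Put $s=(y^{\mathsf T}Pz)^2/(N|Pz|^2)$. The least-squares fit $w$ to $z$ has error*
$$Q\Big(\sqrt{\theta s/(u+\gamma-us)}\Big)+o_P(1).$$

*Proof.* By equivariance, take $\mu=\sqrt ue_1$ and $\Sigma=I$. Then $X=[v,G]$ with $v=\sqrt uy+g$. Write $w=(w_1,w')$ and normalize $|Pz|^2=N$.

Given $(y,P)$, the law of $v$ is invariant under rotations of the range of $P$ that fix $Py$. Hence $v^{\mathsf T}Pz/N=\sqrt{us}/r+o_P(1)$.

Let $G_\perp$ and $b$ be the components of $G$ and $Pz$ orthogonal to $v$, so that $G_\perp w'=b$. The Wishart matrix $G_\perp^{\mathsf T}G_\perp$ is independent of the orthogonal polar factor of $G_\perp$. Therefore $|b|^2/|w'|^2$ has law $\chi^2_{N-p+1}$. Also, $G^{\mathsf T}v/|v|$ is standard Gaussian and independent of $w'$. It follows that
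$$w_1=\frac{\sqrt{us}}{u+\gamma}+o_P(1),\qquad|w'|^2=\frac{1-(1+u)w_1^2}{1-\gamma}+o_P(1).$$
Substitute these into the error $Q(\sqrt u\,w_1/|w|)$. ∎

The least-squares refit is a form of orthogonal message passing [20]. We analyse it by the conditioning method of [21, 22].

First run the algorithm on the scalar process. At time $t_k$, apply the greedy rule with level $(1-\eta)c(t_k)$, and define $M_k$, $a_k$, $m_k$, $z_k=m_k-M_kh_{t_k}$ and $t_{k+1}$ as in Algorithm 1. By (2),
$$\frac{\omega t_{k+1}}{\theta-t_{k+1}}=\frac{a_k}{M_k}=\frac1{M_k}-1-t_k\ge\frac{\omega t_k}{\theta-t_k}+\eta.\tag{12}$$
The same inequality holds on the sample, which bounds the number of fits.

The variable $m_k$ is the conditional mean of $y$ given the scores and answers so far. For $j\le k$, this gives $\mathbb E[m_ky]=1-M_k$ and $\mathbb E[m_kh_{t_j}]=t_j$. Consequently
$$\mathbb E[z_ky]=a_k,\qquad\mathbb E[z_kB_{t_j}]=0.\tag{13}$$
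Likewise $\mathbb E[z_jm_k]=a_j$ and $\mathbb E[z_jh_{t_k}]=t_ka_j$. For $\tilde z_k=z_k-a_ky$ we obtain
$$\mathbb E[\tilde z_j\tilde z_k]=a_jM_k\qquad(j\le k).\tag{14}$$
This Gram matrix is positive definite, because $M_k/a_k$ is positive and strictly decreasing by (12).

On the sample, write $Py=ry+\sqrt{r(1-r)}\,g^\circ$ and $n_j=(P-\gamma I)\tilde z_j$. We claim that the empirical law of the rows of $(y,g^\circ,n_0,\dots,n_{k-1})$, together with the tie-breaking variables, converges in probability in the quadratic Wasserstein distance. In the limit, $(g^\circ,n_0,\dots,n_{k-1})$ is centred Gaussian and independent of the other variables, with
$$\mathbb E(g^\circ)^2=1,\qquad\mathbb E[g^\circ n_j]=0,\qquad\mathbb E[n_in_j]=\gamma(1-\gamma)\mathbb E[\tilde z_i\tilde z_j].$$
For $k=0$ this follows from (5).

Assume the claim for $k$. The scores after refit $j<k$ have the limit
$$t_{j+1}y+\frac{t_{j+1}}{a_j(r-\gamma)}\big(a_j\sqrt{r(1-r)}\,g^\circ+n_j\big).$$
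By (1) and (14), the noise covariance for $i\le j$ is $t_{i+1}t_{j+1}(a_j+\omega M_j)/(\theta a_j)=t_{i+1}$. So the scores have the joint law of $(h_{t_1},\dots,h_{t_k})$. After the first round, the surviving scores have a positive density, so the query thresholds converge. The targets are almost everywhere continuous functions of linear growth. Hence $z_k$ also converges to its scalar version.

By (13) and Gaussian regression, every $\tilde z_j$ with $j\le k$ is uncorrelated in the limit with $y$ and with all the Gaussian variables. The space $\mathcal V$ spanned by $y$, $g^\circ$ and the $\tilde z_j,n_j$ with $j<k$ is invariant under $P$. Its limiting Gram matrix is nonsingular. Therefore
$$\tilde z_k=\sum_{j<k}b_j\tilde z_j+z^\perp+o_P(\sqrt N),\qquad z^\perp\perp\mathcal V,$$
where the $b_j$ are the scalar regression coefficients. Given the past, $P$ is a Haar projection on $\mathcal V^\perp$. Thus, for a fresh $g$,
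$$n_k=\sum_{j<k}b_jn_j+\sqrt{\gamma(1-\gamma)/N}\,|z^\perp|\,g+o_P(\sqrt N).$$
This proves the claim for $k+1$.

It follows that $y^{\mathsf T}Pz_k/N\to a_kr$ and $|Pz_k|^2/N\to a_k(\gamma M_k+a_kr)$. By Lemma 5 and (1), the error after this refit tends to $Q(\sqrt{t_{k+1}})$.

Queries occur only at limiting times $t_k\le T$. Any rule feasible for $c$, with an extra stopping probability $\eta$ at time zero, meets the levels $(1-\eta)c(t_k)$. Lemma 1 therefore bounds the labelled fraction by $L_c(T)+\eta$. The law of the run does not depend on $(\mu,\Sigma)$. We enforce a hard budget by aborting on an event of vanishing probability. ∎

### 6.6. Proof of Theorem 2

*Part (i).* Put $x=\sqrt{1-\theta/u}=\sqrt{(1+u)/(1+\beta u)}$. By (2) and Cauchy–Schwarz,
$$-\frac{c'(t)}{c(t)}\ge\frac{x^2}{\theta-t}+\frac1{t+\theta/u}\ge\frac{(1+x)^2}{\theta+\theta/u}=\frac{1+x}{(1-x)(1+u)}.$$
This is at least $1$ when $x\ge u/(2+u)$, which is the stated condition on $\beta$. Then $e^tc(t)$ is nonincreasing, so $c^+=c$ and Theorem 1 applies.

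*Part (ii).* We first specify the Bayesian version. Fix $K$ with $(1-\eta)^K<c(T)$. Set $P^{(K)}=P$, and let $P^{(k-1)}$ be a blur of $P^{(k)}$. Refit number $k=0,\dots,K$ reveals random labels as in Section 6.3. It computes $m$ and $h$ from $P^{(k)}$, with the value (6) for its centre in the posterior weight. The algorithm halts after refit $K$ at the latest.

The queries before refit $k$ depend on $P^{(k)}$ only through its blur. So Lemma 2, Proposition 1 and Lemma 4 apply at every refit. In each subsequential limit, the algorithm performs the greedy rule at times $t_k$ with levels $(1-\eta)c(t_k)$. By (4), $c(t_{k+1})\le(1-\eta)c(t_k)$, so the target is reached by refit $K$. Proposition 1(a,b) and Lemma 5 show that the output has error at most $Q(\sqrt T)+o_P(1)$.

If $c^+=c$ on $[t_0,\theta]$, Lemma 1 now bounds the labelled fraction by $L_{c^+}(T)+\eta$, as required. It remains to verify this condition.

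Put $e(t)=1/M_0(t)-1-t$. It is positive for $t>0$, because the best linear estimate of $y$ from $h_t$ has mean square error $1/(1+t)$ and is not optimal. Lemma 4 gives $M_0(t_0)=c(t_0)$, that is,
$$e(t_0)=\frac{\omega t_0}{\theta-t_0}.\tag{15}$$
The function $x(t)=\omega t/(\theta-t)$ is increasing and satisfies $x'\ge x/(\theta-t)$. Since $1/c=1+t+x$, we have $(1/c)'\ge1/c$ on $[t_0,\theta)$ provided that
$$e(t_0)\Big(\frac1{\theta-t_0}-1\Big)\ge\theta.\tag{16}$$
So (16) suffices.

To check it, we may work in the Gibbs model by contiguity. Let $y$ be a posterior sample at refit $0$. By Proposition 1 and the covariance bound in its proof,
$$y^{\mathsf T}y^*/N\to1-M_0(t_0),\qquad\xi^{\mathsf T}\xi^*/N\to s_0:=\frac{(u+\gamma)t_0}{\theta+ut_0}.$$

*Large $\beta$.* By (5), $\|\xi\|_1/N\to\sqrt r\,\phi(r)$, where $\phi(r)=\mathbb E|\sqrt r+\sqrt{1-r}\,g|$. With $\varphi$ the Gaussian density and $b=\sqrt{r/(1-r)}$,
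$$\phi'(r)=r^{-1/2}\int_0^b(\varphi(s)-\varphi(b))\,ds>0.$$
The component $\xi'$ of $\xi$ orthogonal to $\xi^*$ lies in a uniform $(p-1)$-dimensional subspace of $\{y^*,\xi^*\}^\perp$. Realize that subspace by projecting a Gaussian matrix $G$ off the plane of $y^*$ and $\xi^*$. Sudakov–Fernique and Gaussian concentration [23] give
$$\sup_{|a|=1}\|Ga\|_1\le(\phi(0)+\sqrt\gamma+o_P(1))N.$$
The removed part of $G$ has norm $\sqrt p+o_P(\sqrt N)$. The remaining part has least singular value at least $\sqrt N-\sqrt p-o_P(\sqrt N)$. For $\gamma\le1/4$, it follows that $\|\xi'\|_1\le(\phi(0)+C\sqrt\gamma)\sqrt N|\xi'|$ with probability tending to one, where $C$ is absolute. The triangle inequality yields
$$s_0\ge r\big(\phi(r)-\phi(0)-C\sqrt\gamma\big).$$
Thus $t_0$ and $e(t_0)$ stay bounded away from zero as $\beta\to\infty$. Since $\omega\to0$, equation (15) forces $\theta-t_0\to0$, and (16) follows.

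*Large $u$.* Fix $\delta>0$ and a sign vector $y$ with $|y^{\mathsf T}y^*|\le(1-\delta)N$. Its component $y'$ orthogonal to $y^*$ has $|y'|^2\ge\delta N$. By invariance, $|(I-P)y'|^2/|y'|^2$ dominates a $\mathrm{Beta}((N-p-1)/2,p/2)$ variable. It is therefore at most $x$ with probability at most $C^Nx^{(N-p-1)/2}$.

Take $x=9(1-r)/\delta$. As $u\to\infty$ we have $r\to1$, so this probability is eventually below $3^{-N}$. A union bound then covers all such sign vectors. On the other hand, a posterior sample satisfies
$$|(I-P)y'|\le|(I-P)y|+|(I-P)y^*|\le3\sqrt{(1-r)N}$$
with probability tending to one. Hence $M_0(t_0)\le\delta$ for large $u$, and $t_0\to\infty$.

Girsanov's formula gives $M_0(t)=e^{-t/2}\mathbb E\operatorname{sech}B_t$, so $e(t)\ge e^{t/2}-1-t$. Since $\omega/\theta$ stays bounded, (15) first gives $t_0/\theta\to1$ and then $\theta-t_0\le C\theta^2e^{-\theta/4}$. Again (16) follows. All these bounds are deterministic and do not depend on the subsequence. ∎

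### 6.7. Proofs of the Corollaries

*Corollary 1.* Put $a(t)=1-c^+(t)/M_0(t)$. This function is continuous and strictly increasing, because $e^tc^+(t)$ is nonincreasing and $e^tM_0(t)$ is strictly increasing by (4).

Repeat Section 6.4 for a passive strategy. Claims 3 and 4 of Lemma 4 give $(1-\alpha/\beta')M_0(t_K)\le c(t_K)$. If $t_K\ge T'$, then (4) gives $\alpha/\beta'\ge a(T')$. Letting $T'\to T$ and $\beta'\to\beta$ proves $\alpha_{\rm ps}(T)\ge\beta a(T)$.

If $a(T)\le0$, never stopping is feasible, and $L_{c^+}(T)=0$. Otherwise choose $s\in(0,T)$ with $a(s)>0$. Stop at time zero with probability $a(s)$, which is feasible on $[0,s]$. At time $s$, stop the paths with the smallest $|h_s|$ until the constraint at $T$ holds with equality. By (4), the rule is then feasible on $[s,T]$ too.

Stopping at random at time $s$ would give total cost $a(T)$. The function $\mathbb E[\operatorname{sech}^2h_T\mid h_s]$ is positive, nonincreasing in $|h_s|$ and tends to zero. The targeted rule therefore costs strictly less.

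In case (i), $a(0)=0$, so $a(T)>0$. Since $\operatorname{sech}^2\le1$, we get $L_c(T)\ge M_0(T)-c(T)>0$. ∎

*Corollary 2.* Section 6.6 shows that $t_0\to u$ as $\beta\to\infty$. For large $\beta$ the Bayesian version thus stops after its first refit, having used $O(\sqrt N)$ labels. So $\alpha^*(T)=0$.

The bound $\operatorname{sech}^2\le1$ and random stopping at time zero give
$$\sup_{t\le T}(M_0-c)\le L_c(T)\le\sup_{t\le T}(1-c/M_0).$$
Expanding $M_0(t)=1-\mathbb E\tanh(t+\sqrt tg)$ gives $M_0(t)=1-t+t^2-\frac53t^3+O(t^4)$. Hence $e(t)=\frac23t^3+O(t^4)$.

The difference $1/c-1/M_0=\omega t/(\theta-t)-e(t)$ is therefore positive on $[0,T]$ only for $t=O(\beta^{-1/2})$, where $c$ and $M_0$ tend to $1$. Both suprema are thus equivalent to
$$\max_{t\ge0}\Big(\frac\omega\theta t-\frac23t^3\Big)=\frac{\sqrt2}{3}\Big(\frac\omega\theta\Big)^{3/2}.$$
Finally, $\omega/\theta=(1+1/u)^2/(\beta-1)$. ∎
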